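# Learning Reliable Rules from the Minority Class Alone: Conjunctions of Essential Halfspaces under Log-Concave Distributions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study probably approximately correct (PAC) learning with high recall and high precision when the learner sees only the minority class. Suppose that the instances follow an *unknown* log-concave distribution on $\mathbb R^n$ and that the minority class is a halfspace of rate $0<p\le1/2$. We give an algorithm that, with probability $1-\delta$, returns a polytope with precision exactly $1$ and recall at least $1-\gamma$. Its time and sample complexity are polynomial in $n$, $1/\gamma$ and $1/\delta$, and do not depend on $p$. It uses no negative examples, unlabeled examples or queries.

More generally, the algorithm learns a conjunction of $k$ halfspaces, where $k$ may grow with $n$, provided that deleting any one of them lowers the precision to at most $1-\beta$. It also tolerates an unknown sampling bias of a factor $1/\alpha$. Here $\alpha$ and $\beta$ are constants, and the degree of the polynomial, which is large, depends on them. For statistical query algorithms we show that the degree must grow as $\beta\to0$. The polynomial running time relies on the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture.

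## 1 Introduction

When the class of interest is rare, low risk says little about a rule, since a rule that never fires already has low risk. For this reason Diochnos and Trafalis [10] added high recall and high precision to the goals of PAC learning. Their definition asks for resources that are polynomial in the dimension, the size of the target and the accuracy parameters. The rate $p$ of the minority class does not appear in it. Their reduction to traditional PAC learning, on the other hand, drives the risk below $p$. It therefore processes about $1/p$ majority examples for each minority example. They close by asking for algorithms that are designed for recall and precision directly.

Their case study suggests what to hope for. The algorithm FIND-S learns Boolean conjunctions while ignoring the majority class, and its hypothesis always has precision $1$. It can do so because there are only $n$ candidate conditions, each of which can be checked against the positive examples.

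We ask whether the same guarantee is possible for *linear threshold* conditions. The literal analog of FIND-S outputs the convex hull of the positive examples, and in high dimension its recall can be close to $0$ for every sample of polynomial size. The learner must instead find the few true faces of the minority class among the very many accidental faces of the sample. We show how to do this in polynomial time under every log-concave distribution, as long as each condition has a constant effect on the precision. For a single halfspace, this holds whenever the positive class is the minority.

### 1.1 Related Work

Juba and Le [13] and Diochnos and Trafalis [10] relate recall and precision to risk on the scale of $p$. Learning from positive examples alone goes back to Natarajan [19], and it is impossible for halfspaces without assumptions on the distribution. De, Diakonikolas and Servedio [7] learn arbitrarily rare halfspaces from positive examples when the distribution is known to be uniform on the Boolean cube.

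The closest results come from truncated statistics. Lee, Mehrotra and Zampetakis [14] learn a halfspace of constant rate from positive examples under an unknown *Gaussian*. Liu, Sridharan, Steurer and Wiedmer [16] estimate such a Gaussian with optimal dependence on $n$ and polylogarithmic dependence on $1/p$. Both works use the explicit form of the first three moments of a truncated Gaussian. Richer truncation sets of constant mass are treated in [22].

For distributions that are smooth with respect to a *known* reference, see [15]. With a Gaussian reference and constant rate, Diakonikolas, Iakovidis, Kane and Ma [8] learn intersections of $k$ halfspaces to error $\varepsilon$ with dimension dependence $n^{O(\log(k/\varepsilon))}$. Polynomial-time algorithms are also known for uniform samples from a parallelepiped [11] or a simplex [1], and for finding a margin in an affine image of a symmetric log-concave product distribution [6].

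We assume no parametric form, reference distribution, symmetry or independence. To our knowledge, no polynomial-time algorithm was known in this setting even for one halfspace of rate $1/2$.

We borrow two main tools. The first is the KLS theorem of Bizeul, Klartag and Lehec [4], which builds on a criterion of Song and Zhang; see also [2]. The second comes from tensor decomposition, where Ma, Shi and Steurer [18] and Schramm and Steurer [20] contract a tensor with a Gaussian vector and wait for that vector to be unusually well aligned with a hidden component. Our tensors need not have any useful decomposition, but that idea still applies.

### 1.2 Contributions and Organization of the Paper

Section 2 defines the model and states the known results that we use.

Section 3 proves our main result, Theorem 3.1. For fixed $\alpha$ and $\beta$, conjunctions of $\beta$-essential halfspaces under an unknown log-concave distribution are learnable from $\alpha$-biased positive examples, with precision $1$ and high recall, in polynomial time independent of $p$. The proof has three steps.

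- In Section 3.1 we show that one linear program recovers a face to any accuracy, once a certain central point near the face is known to *constant* accuracy.
- In Section 3.2 we find that point. The jump of the density at the face forces the point to be close to the span of a few vectors built from cumulants of order at least three. We can guess that span with inverse polynomial probability.
- In Section 3.3 we keep every candidate condition, as FIND-S does, and tighten each one slightly.

In Section 4 we apply the theorem to polytopes. We also show that statistical query algorithms cannot dispense with essentiality, even for two halfspaces. We conclude in Section 5.

## 2 Preliminaries

We identify a concept with its set of positive instances in $\mathbb R^n$, where $n\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. A distribution is *log-concave* if it has a density whose logarithm is concave. Running time counts operations on real numbers, including Gaussian draws, and a singular value decomposition is counted as polynomial time.

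For a random vector $X$, let $\Lambda(\theta)=\ln\mathbf E e^{\theta\cdot X}$. The $j$-th *cumulant* of $X$ is the symmetric tensor $\kappa_j=\nabla^j\Lambda(0)$. For $j\ge2$ it is unchanged by translations of $X$.

### 2.1 Learning from Minority Examples

Let $D$ be a distribution and $c$ a target of rate $p=D(c)>0$. Write $D^+$ for $D$ conditioned on $c$. As in [10], a hypothesis $h$ has *risk* $D(h\triangle c)$, *recall* $D(h\cap c)/D(c)$ and *precision* $D(h\cap c)/D(h)$.

**Definition 2.1. (Biased Positive Examples)** *Let $0<\alpha\le1$. An $\alpha$-biased positive example is a draw from a distribution $P$ whose density with respect to $D^+$ is proportional to an unknown measurable function with values in $[\alpha,1]$.*

The function models the probability that a positive instance is reported, and $\alpha=1$ gives ordinary positive examples. In every case

$$\alpha D^+\le P\le \alpha^{-1}D^+.\tag{2.1}$$

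**Definition 2.2. (Essential Halfspace)** *Let $c=c_1\cap\dots\cap c_k$ be a conjunction of closed halfspaces, and let $c_{-i}$ be the conjunction with $c_i$ deleted. The halfspace $c_i$ is $\beta$-essential under $D$ if $c_{-i}$ has precision at most $1-\beta$, that is, $D(c)\le(1-\beta)D(c_{-i})$.*

For $k=1$ we have $c_{-1}=\mathbb R^n$, and the condition reads $p\le1-\beta$. For comparison, deleting a variable from a monotone conjunction under the uniform distribution gives precision $1/2$ [10, Proposition 4.1].

### 2.2 Known Results

**Theorem 2.1. (see [17, Section 5])** *Marginals of log-concave functions, and their restrictions to convex sets, are log-concave. If a real log-concave variable $Z$ has variance $\sigma^2$, then its density at $s$ is at most $(C_0/\sigma)e^{-|s-\mathbf EZ|/(C_0\sigma)}$, where $C_0$ is universal. Moreover, $\mathbf EZ^2\le16(\mathbf E|Z|)^2$.*

**Theorem 2.2. ([4, Theorem 1.1])** *There is a universal $C_{\rm KLS}$ such that every log-concave random vector $X$ and every locally Lipschitz, square-integrable $F$ satisfy*
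$$\operatorname{Var}F(X)\le C_{\rm KLS}\,\|\operatorname{Cov}X\|\;\mathbf E|\nabla F(X)|^2.$$

**Theorem 2.3. ([21, Theorem 1.5])** *Let $M_i$ be $n_1\times n_2$ matrices with $\|\sum_iM_iM_i^\top\|\le B^2$ and $\|\sum_iM_i^\top M_i\|\le B^2$. For independent standard Gaussians $g_i$ and $s\ge 0$,*
$$\Pr\Big(\big\|\textstyle\sum_ig_iM_i\big\|\ge s\Big)\le(n_1+n_2)e^{-s^2/(2B^2)}.$$

**Theorem 2.4. ([5])** *With probability at least $1-\delta$, a sample of size $O\big((n\log(1/\eta)+\log(1/\delta))/\eta\big)$ from any distribution on $\mathbb R^n$ meets every halfspace of mass greater than $\eta$.*

## 3 Learning with Precision One from the Minority Class

Fix $\alpha\in(0,1]$ and $\beta\in(0,1/2]$. In this section a *constant* is a positive number that depends only on $\alpha$ and $\beta$. The letter $C$ denotes a constant whose value may change from line to line. The distribution $D$ is log-concave, every halfspace of $c$ is $\beta$-essential, and $P$ is as in Definition 2.1.

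The algorithm begins with an affine change of coordinates, after which

$$\tfrac12I\preceq\operatorname{Cov}(P)\preceq2I,\qquad |\mu|\le\tau,\quad\text{where }\mu=\mathbf E_PX.\tag{3.1}$$

Here $\tau\le1$ is a small constant that is fixed in Proposition 3.2. The constants introduced before that proposition do not depend on $\tau$.

In Sections 3.1 and 3.2 we assume (3.1) and fix one halfspace
$$c_i=\{S\ge0\},\qquad S(x)=w\cdot x-t,\qquad |w|=1.$$

### 3.1 Recovering a Face with a Linear Program

Essentiality lets us continue $D^+$ log-concavely across the face. The continuation is used only in the analysis. Put $\nu=\alpha^4/1024$.

**Lemma 3.1.** *There are a log-concave distribution $Q$ and constants $C,\lambda,a$ with the following properties.*

(a) *$Q(S<0)=\beta$, and $\alpha Q\le P\le(2/\alpha)Q$ on $\{S\ge0\}$.*

(b) *For every unit vector $u$, the density of $u\cdot X$ at $s$ is at most $Ce^{-\lambda|s|}$, under both $Q$ and $P$.*

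(c) *If $\tau$ is small enough, then $1/C\le-t\le C$.*

(d) *The density $f$ of $S$ under $Q$ satisfies $f(0)\ge1/C$, and $|f(s)/f(0)-1|\le\nu$ for $|s|\le2a$.*

*Proof.* (a) Conditioned on $c_{-i}$, the distribution $D$ gives mass at least $\beta$ to $\{S<0\}$. Condition further on $\{S\ge t'\}$, with $t'\in[-\infty,0)$ chosen so that this mass becomes exactly $\beta$. The result $Q$ is log-concave, and $D^+=Q/(1-\beta)$ on $\{S\ge0\}$. Now use (2.1). Note that $P\le(2/\alpha)Q$ holds everywhere.

(b) Let $\sigma^2=\operatorname{Var}_Q(u\cdot X)$. Then $1/2\le\operatorname{Var}_P(u\cdot X)\le(2/\alpha)\sigma^2$, so $\sigma\ge1/C$. Under $P$, the variable $u\cdot X$ has density at most $C/\sigma$ and variance at most $2$. Chebyshev's inequality then forces $\sigma\le C$. Also $|u\cdot(\mu-\mathbf E_QX)|\le(2/\alpha)\sigma$, so $|\mathbf E_Q\,u\cdot X|\le C$. Apply Theorem 2.1.

(c) Both sides of the hyperplane $\{S=0\}$ have $Q$-mass at least $\beta$, so (b) gives $|t|\le C$. Under $P$, the variable $S$ is nonnegative and has density at most $C$, so $\mathbf E_PS\ge1/(2C)$. Finally, $-t=\mathbf E_PS-w\cdot\mu$.

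(d) We have $f(s)\le Ce^{-\lambda|s|}$. Hence there is a constant $a_0$ such that, for $|s|\le a_0$, both half-lines ending at $s$ have mass at least $\beta/2$. By unimodality, $f\le f(s)$ on one of them. Therefore
$$\beta/2\le\int\min\{f(s),Ce^{-\lambda|s'|}\}\,ds',$$
which gives $f(s)\ge1/C$. So $\ln f$ is concave and bounded in absolute value by a constant on $[-a_0,a_0]$. It is therefore $C$-Lipschitz on $[-a_0/2,a_0/2]$, and a small enough $a$ works. ∎

The *depth* $\operatorname{dep}(x)$ of a point is the infimum of $Q(G)$ over closed halfspaces $G$ that have $x$ on their boundary. By Lemma 3.1(b),

$$|\operatorname{dep}(x)-\operatorname{dep}(x')|\le C|x-x'|,\qquad\operatorname{dep}(x)\le Ce^{-\lambda|x|}.\tag{3.2}$$

For $0<b\le a$, define the centroid of the examples near the face,
$$y_b=\mathbf E_P[X\mid0\le S\le b].$$

**Lemma 3.2.** *There is a constant $\rho$ such that $\operatorname{dep}(y_b)\ge\rho$ for all $b\in(0,a]$. In particular, $|y_b|\le C$ for all such $b$.*

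*Proof.* Let $W=\{0\le S\le b\}$. Let $G=\{\ell\ge0\}$, where $\ell$ is a nonconstant affine function with $\ell(y_b)=0$. Since $\int_W\ell\,dP=0$, the positive part $\ell_+$ satisfies
$$\int_W\ell_+\,dQ\ge\frac\alpha2\int_W\ell_+\,dP=\frac\alpha4\int_W|\ell|\,dP\ge\frac{\alpha^2}4\int_W|\ell|\,dQ.$$
Under the log-concave distribution $Q(\cdot\mid W)$, Cauchy–Schwarz and Theorem 2.1 give $(\mathbf E\ell_+)^2\le16\,Q(G\mid W)(\mathbf E|\ell|)^2$. Hence
$$Q(G\mid W)\ge\alpha^4/256=4\nu.$$

Restrict $Q$ to the complement of $G$, without normalizing, and let $f_1$ be the resulting density of $S$. It is log-concave, $f_1\le f$, and $\int(f-f_1)=Q(G)$.

Suppose that $Q(G)<\nu af(0)$. Then each of $[-2a,-a]$ and $[a,2a]$ contains a point where $f-f_1<\nu f(0)$, and there $f_1\ge(1-2\nu)f(0)$. By log-concavity the same bound on $f_1$ holds on $[0,b]$. Thus
$$Q(G\mid W)\le1-\frac{1-2\nu}{1+\nu}\le3\nu,$$
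a contradiction. So $\operatorname{dep}(y_b)\ge\nu af(0)\ge1/C$. The bound on $|y_b|$ follows from (3.2). ∎

Put $v^*=w/t$, so that $c_i=\{v^*\cdot x\le1\}$ and $|v^*|\le C$. The next proposition turns constant accuracy into arbitrary accuracy.

**Proposition 3.1.** *There are constants $b\le a$ and $\eta_0$ for which the following holds. Let $|y-y_b|\le b$ and $0<\eta\le\eta_0$. If $v$ satisfies*
$$v\cdot y\ge v^*\cdot y-\eta/2\qquad\text{and}\qquad P(v\cdot X>1)\le\eta,$$
*then $|v-v^*|\le C\eta$.*

*Proof.* We have $v^*\cdot y=1+S(y)/t$ and $|S(y)|\le2b$. For small $b$, it follows that $v^*\cdot y\ge1/2$ and that $z=y/(v^*\cdot y)$ is within $Cb$ of $y_b$, with $C$ independent of $b$. By (3.2) we can fix the constant $b$ so that $\operatorname{dep}(z)\ge\rho/2$. We also have
$$S(z)=0,\qquad|z|\le C,\qquad v\cdot z\ge1-\eta.$$
In particular $|v|\ge1/C$. Put $u=-v/|v|$ and $s_0=(v\cdot z-1)/|v|\ge-C\eta$. Then $\{v\cdot x>1\}=\{u\cdot(x-z)<s_0\}$, and Lemma 3.1(b) gives

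$$P\big(u\cdot(X-z)<\max\{s_0,0\}\big)\le C\eta.\tag{3.3}$$

Project orthogonally onto a two-dimensional subspace that contains $u$ and $w$. Keep the name $z$ for the image of $z$, and let $q$ be the projected density of $Q$. We claim that $q\ge1/C$ on a disc of constant radius $r_0$ around $z$.

By (3.2), for a suitable $r_0$, every halfplane whose boundary passes through a point $x$ of this disc has mass at least $\rho/4$. The convex set $\{q>q(x)\}$ does not contain $x$, so $q\le q(x)$ in the interior of one such halfplane. By Lemma 3.1(b), a disc of constant radius $R_0$ carries all but $\rho/8$ of the mass. Hence $\pi R_0^2\,q(x)\ge\rho/8$, which proves the claim.

By Lemma 3.1(a), each region of the disc around $z$ that lies in $\{w\cdot(x-z)\ge0\}$ therefore has $P$-mass at least its area divided by $C$. We use this twice.

First, let $\vartheta$ be the angle between $u$ and $w$. The set $\{w\cdot(x-z)\ge0>u\cdot(x-z)\}$ meets the disc in a sector of area $\vartheta r_0^2/2$. By (3.3), $|u-w|\le\vartheta\le C\eta$.

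Second, for small $\eta_0$ we now have $\vartheta\le\pi/2$. Write $w=u\cos\vartheta+u'\sin\vartheta$, with $u'$ a unit vector of the plane orthogonal to $u$. If $s_0>0$, consider the rectangle
$$0\le u\cdot(x-z)<\min\{s_0,r_0/2\},\qquad0\le u'\cdot(x-z)\le r_0/2.$$
It lies in the disc and in $\{w\cdot(x-z)\ge0\}$. By (3.3), $\min\{s_0,r_0/2\}\le C\eta$. For small $\eta_0$ we conclude that $|s_0|\le C\eta$.

Finally, $v=u/(u\cdot z+s_0)$ and $v^*=w/(w\cdot z)$, where $|w\cdot z|=|t|\ge1/C$. The numerators differ by at most $C\eta$, and so do the denominators. The proposition follows. ∎

### 3.2 Finding the Centroid through Cumulants

A blind guess comes within $b$ of $y_b$ with exponentially small probability. We now improve this to an inverse polynomial.

In this subsection all expectations and cumulants refer to $P$ unless marked otherwise. By Lemma 3.1(b), $\Lambda$ is finite near $0$, so we may differentiate under expectations. For $j\ge2$ define the vector
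$$\omega_j=\kappa_j(\,\cdot\,,w,\dots,w)\in\mathbb R^n.$$
For every polynomial $\varphi$ we have the classical cumulant expansion (cf. [3])

$$\mathbf E[(X-\mu)\varphi(S)]=\sum_{j\ge2}\frac{\mathbf E\,\varphi^{(j-1)}(S)}{(j-1)!}\;\omega_j.\tag{3.4}$$

To verify it for monomials, compare powers of $s$ in $\mathbf E[Xe^{sS}]=\nabla\Lambda(sw)\,\mathbf Ee^{sS}$.

The vector $\omega_2=\operatorname{Cov}(P)w$ is as hard to guess as $w$ itself. The jump of the density at the face lets us eliminate it.

**Lemma 3.3.** *There are constants $m$ and $M$ such that $y_b-\mu$ is within $b/4$ of a linear combination of $\omega_3,\dots,\omega_m$ whose coefficients have absolute value at most $M$.*

*Proof.* Let $\|\varphi\|_\lambda^2=\int_0^\infty\varphi(s)^2e^{-\lambda s}\,ds$. Polynomials are dense for this norm, by the completeness of the Laguerre polynomials. The density of $S$ vanishes on $s<0$ and is at most $Ce^{-\lambda s}$. Together with (3.1) and Cauchy–Schwarz, this gives

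$$|\mathbf E\varphi(S)|+|\mathbf E[(X-\mu)\varphi(S)]|\le C\|\varphi\|_\lambda.\tag{3.5}$$

For $0<\zeta\le a$ let $\psi_\zeta=\zeta^{-1}\mathbf 1_{[0,\zeta]}$. By Lemma 3.1(a) and (d), $\mathbf E\psi_\zeta(S)\ge1/C$. Throughout this proof $C$ does not depend on $\zeta$.

We have $y_b-\mu=\mathbf E[(X-\mu)\psi_b(S)]/\mathbf E\psi_b(S)$. In the numerator, replace $\psi_b$ by a polynomial so close in $\|\cdot\|_\lambda$ that the quotient moves by at most $b/8$. By (3.5), this polynomial can be chosen depending only on $\alpha$ and $\beta$. By (3.4) and (3.5), $y_b-\mu$ is then within $b/8$ of a combination of a constant number of the vectors $\omega_2,\omega_3,\dots$, with coefficients bounded by a constant $M_1$.

It remains to eliminate $\omega_2$. Let $\Psi(s)=-\max\{1-s/\zeta,0\}$, so that $\Psi'=\psi_\zeta$ and $\|\Psi\|_\lambda\le\sqrt\zeta$. Choose a polynomial $\Phi$, depending only on $\zeta$ and $\lambda$, with
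$$\Phi(0)=-1,\qquad\|\Phi'-\psi_\zeta\|_\lambda\le\sqrt\zeta.$$
The function $F=\Phi-\Psi$ vanishes at $0$. Integration by parts gives
$$\lambda\|F\|_\lambda^2=2\int_0^\infty FF'e^{-\lambda s}\,ds\le2\|F\|_\lambda\|F'\|_\lambda.$$
Hence $\|\Phi\|_\lambda\le C\sqrt\zeta$. For small $\zeta$, (3.5) now yields
$$|\mathbf E[(X-\mu)\Phi(S)]|\le C\sqrt\zeta,\qquad\mathbf E\Phi'(S)\ge1/C.$$
Apply (3.4) to $\Phi$ and solve for $\omega_2$, whose coefficient is $\mathbf E\Phi'(S)$. This places $\omega_2$ within $C\sqrt\zeta$ of a combination of $\omega_3,\omega_4,\dots$ whose length and coefficients are bounded in terms of $\alpha,\beta,\zeta$. Choose the constant $\zeta$ so that $M_1C\sqrt\zeta\le b/8$, and substitute. ∎

Next we bound two flattenings of the cumulant tensors, independently of the dimension. For log-concave distributions, the first bound is a step in the proof of the KLS theorem in [4]. We also need the second bound, and $P$ need not be log-concave. We derive both from Theorem 2.2 using Appell polynomials, which are also used in [2].

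**Lemma 3.4.** *There is a constant $B$ such that*
$$|\kappa_j(v,T)|\le B|v||T|\quad(2\le j\le m),\qquad|\kappa_j(A,T')|\le B|A||T'|\quad(3\le j\le m)$$
*for all vectors $v$, matrices $A$, and tensors $T,T'$ of orders $j-1$ and $j-2$.*

*Proof.* We first transfer Theorem 2.2 to $P$ by the perturbation argument of Holley and Stroock [12]. By (2.1),
$$\operatorname{Var}_PF\le\alpha^{-1}\operatorname{Var}_{D^+}F,\qquad\|\operatorname{Cov}D^+\|\le2/\alpha,\qquad\mathbf E_{D^+}|\nabla F|^2\le\alpha^{-1}\mathbf E_P|\nabla F|^2.$$
So $\operatorname{Var}F\le K\,\mathbf E|\nabla F|^2$ under $P$, with $K=2C_{\rm KLS}/\alpha^3$.

We may assume that $\mu=0$. We may also assume that all tensors are symmetric, since symmetrization does not increase the norm. For $T$ of order $d$, define the polynomial
$$q_T(x)=\big\langle T,\ \nabla_\theta^d\,e^{\theta\cdot x-\Lambda(\theta)}\big|_{\theta=0}\big\rangle.$$
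For $d\ge1$ we have $\mathbf Eq_T=0$, because $\mathbf Ee^{\theta\cdot X-\Lambda(\theta)}=1$. We also have $\partial_lq_T=d\,q_{T(e_l,\cdot)}$ and $\sum_l|T(e_l,\cdot)|^2=|T|^2$. Induction on $d$ gives

$$\mathbf Eq_T^2\le K^d(d!)^2|T|^2.\tag{3.6}$$

Differentiate $\mathbf E[(v\cdot X)e^{\theta\cdot X-\Lambda(\theta)}]=v\cdot\nabla\Lambda(\theta)$ a total of $d$ times at $0$. This gives $\kappa_{d+1}(v,T)=\mathbf E[(v\cdot X)q_T]$, and the first bound follows from (3.6) and Cauchy–Schwarz. In other words, the maps $L_d:T\mapsto\kappa_{d+1}(\cdot,T)$ have operator norm at most a constant for $1\le d<m$.

For the second bound, start from
$$\mathbf E[(X^\top AX)e^{\theta\cdot X-\Lambda(\theta)}]=\langle A,\nabla^2\Lambda(\theta)\rangle+\nabla\Lambda(\theta)^\top A\,\nabla\Lambda(\theta).$$
Differentiate $d=j-2\ge1$ times at $0$. Since $\nabla\Lambda(0)=0$,
$$\mathbf E[(X^\top AX)q_{T'}]=\kappa_j(A,T')+\sum_{l=1}^{d-1}\binom dl\big\langle A,(L_l\otimes L_{d-l})T'\big\rangle.$$
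The sum has absolute value at most $C|A||T'|$, because $\|L_l\otimes L_{d-l}\|=\|L_l\|\,\|L_{d-l}\|$. The left side is a covariance, and
$$\operatorname{Var}(X^\top AX)\le4K\,\mathbf E|AX|^2\le8K|A|^2.$$
By (3.6), the left side also has absolute value at most $C|A||T'|$. ∎

For $g\in\mathbb R^n$, let $M_j(g)$ be the tensor $\kappa_j(g,\cdot,\dots,\cdot)$ arranged as an $n\times n^{j-2}$ matrix. Given estimates $\widehat\kappa_j$, define $\widehat M_j(g)$ in the same way. The following procedure has an integer parameter $r$ and uses no information about the target.

> **GUESS.** Draw a standard Gaussian $g\in\mathbb R^n$. Let $U$ be the span of the top $\min\{r,n\}$ left singular vectors of each of $\widehat M_3(g),\dots,\widehat M_m(g)$. Return a standard Gaussian vector $y$ in $U$.

**Proposition 3.2.** *There are constants $\tau,r,C_1$ for which the following holds. If $|\widehat\kappa_j-\kappa_j|\le\tau/(6\sqrt n)$ for $3\le j\le m$, then GUESS returns $y$ with $|y-y_b|\le b$ with probability at least $n^{-C_1}$.*

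*Proof.* Choose $\tau$ small enough for Lemma 3.1(c) and such that $\tau(1+3mM)\le b/4$. Let $r=\lceil B^2/\tau^2\rceil$.

Write $g=g_0w+g_\perp$ with $g_\perp\perp w$. The two parts are independent. For an orthonormal basis $(e_l)$ of $w^\perp$, Lemma 3.4 and the symmetry of $\kappa_j$ give
$$\sum_l|M_j(e_l)^\top v|^2\le|\kappa_j(v,\cdot)|^2\le B^2|v|^2,$$
$$\sum_l|M_j(e_l)T'|^2\le|\kappa_j(\cdot,\cdot,T')|^2\le B^2|T'|^2.$$
By Theorem 2.3 and Markov's inequality, there is a constant $B'$ such that, with probability at least $1/2$,
$$|g_\perp|\le2\sqrt n\qquad\text{and}\qquad\|M_j(g_\perp)\|\le B'\sqrt{\ln n}\quad(3\le j\le m).$$
Independently, with probability at least $n^{-C}$,
$$g_0\ge\max\{1,(2B'/\tau)\sqrt{\ln n}\}.$$

Suppose that both events occur. Then $|g|/g_0\le3\sqrt n$, and the matrix $Z_j=\widehat M_j(g)/g_0$ satisfies
$$\|Z_j-M_j(w)\|\le\frac{\|M_j(g_\perp)\|+|\widehat\kappa_j-\kappa_j|\,|g|}{g_0}\le\tau.$$
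By Lemma 3.4, $|M_j(w)|\le B$. So the singular values of $M_j(w)$ after the first $r$ are at most $B/\sqrt r\le\tau$, and those of $Z_j$ are at most $2\tau$. If $\Pi$ is the orthogonal projection onto $U$, then
$$\|(I-\Pi)Z_j\|\le2\tau,\qquad\|(I-\Pi)M_j(w)\|\le3\tau.$$
Since $\omega_j=M_j(w)\,w^{\otimes(j-2)}$, each of $\omega_3,\dots,\omega_m$ is within $3\tau$ of $U$. By Lemma 3.3,
$$|y_b-\Pi y_b|\le|\mu|+b/4+3\tau mM\le b/2.$$
Finally, $\dim U\le mr$ and $|\Pi y_b|\le C$. So a standard Gaussian in $U$ falls within $b/2$ of $\Pi y_b$ with at least constant probability. As $n\ge2$, constant factors can be absorbed into $n^{-C_1}$. ∎

The exponent $C_1$ grows with $B^2$. With only a polylogarithmic bound on the KLS constant, this argument would give quasi-polynomial time.

### 3.3 The Algorithm

The target cannot in general be identified from positive examples. For instance, the uniform distribution on a cube arises when any one of its $2n$ faces is the target and $D$ continues past that face. For this reason the algorithm keeps every condition that it finds.

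With $C_2$ a sufficiently large constant, set
$$N=\lceil n^{C_1}\ln(4k/\delta)\rceil,\quad R=\sqrt{\frac{6n}{\alpha\gamma}},\quad\Delta=\frac\gamma{C_2N},\quad\eta=\frac\Delta{C_2R\sqrt n}.$$

> **Algorithm 1.** Learning from positive examples.
>
> 1. Draw a sample, and change coordinates so that its mean is $0$ and its covariance is $I$.
> 2. From a second sample, estimate the cumulants $\kappa_3,\dots,\kappa_m$.
> 3. Draw a third sample $\mathcal T$, of the size given by Theorem 2.4 for $\eta$ and $\delta/8$.
> 4. Repeat $N$ times: obtain $y$ from GUESS, and add to a list $V$ a feasible solution, optimal up to an additive $\eta/2$, of
> $$\max\ v\cdot y\quad\text{subject to}\quad v\in[-C_2,C_2]^n,\quad v\cdot x\le1\ \ (x\in\mathcal T).$$
> 5. Return $h=\{x\in[-R,R]^n:\ v\cdot x\le1-\Delta\text{ for all }v\in V\}$, expressed in the original coordinates.

**Theorem 3.1.** *Fix $\alpha\in(0,1]$ and $\beta\in(0,1/2]$. Let $D$ be an unknown log-concave distribution on $\mathbb R^n$. Let $c$ be a conjunction of at most $k$ halfspaces, each $\beta$-essential under $D$, with $D(c)>0$. Given $k$, parameters $\gamma,\delta\in(0,1)$, and $\alpha$-biased positive examples only, Algorithm 1 returns, with probability at least $1-\delta$, a polytope $h$ such that*
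$$h\subseteq c\qquad\text{and}\qquad D^+(h)\ge1-\gamma.$$
*Its time and sample complexity are polynomial in $n$, $\log k$, $1/\gamma$ and $1/\delta$. The polynomial depends only on $\alpha$ and $\beta$, and in particular not on the rate of $c$.*

*Proof.* We describe four events. Each fails with probability at most $\delta/4$, given the preceding ones.

*Step 1 achieves (3.1).* By (2.1) and Theorem 2.1, the fourth central moment of any linear function under $P$ is at most $C$ times its squared variance. Work in coordinates in which $P$ has mean $0$ and covariance $I$. Chebyshev's inequality, applied to each entry, shows that $\operatorname{poly}(n)/\delta$ examples estimate the mean and covariance to any constant accuracy in Euclidean norm. This gives (3.1).

*Step 2 achieves the accuracy of Proposition 3.2.* Each entry of a cumulant is a fixed polynomial in the moments of degree at most $m$. There are at most $(n+1)^m$ such moments. By Lemma 3.1(b) and Hölder's inequality, the corresponding monomials have second moment at most $C$. So $n^C/\delta$ examples suffice, again by Chebyshev's inequality.

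*The sample $\mathcal T$ meets every halfspace of $P$-mass greater than $\eta$, and its points have polynomially bounded norm.* This follows from Theorem 2.4 and Markov's inequality. On this event every $v\in V$ has $P(v\cdot X>1)\le\eta$.

*For each halfspace of $c$, some round has $|y-y_b|\le b$ for that halfspace's centroid.* By Proposition 3.2, this fails with probability at most $k\exp(-Nn^{-C_1})\le\delta/4$.

Assume that all four events hold.

*Precision.* Fix a halfspace $c_i=\{v^*\cdot x\le1\}$. The vector $v^*$ is feasible for every linear program in Step 4. So Proposition 3.1 applies in a round with $|y-y_b|\le b$, and some $v\in V$ has $|v-v^*|\le C\eta$. Every $x\in h$ then satisfies
$$v^*\cdot x\le1-\Delta+C\eta R\sqrt n\le1.$$
This holds for every $i$, so $h\subseteq c$.

*Recall.* Since $\mathbf E_P|X|^2\le3n$, the cube $[-R,R]^n$ excludes $P$-mass at most $\alpha\gamma/2$. For $v\ne0$, Lemma 3.1(b) bounds the density of $v\cdot X$ on $[1/2,1]$ by $(C/|v|)e^{-\lambda/(2|v|)}$, which is at most a constant. Hence each $v\in V$ excludes mass at most $\eta+C\Delta$. Altogether,
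$$P(\mathbb R^n\setminus h)\le\alpha\gamma/2+N(\eta+C\Delta)\le\alpha\gamma.$$
By (2.1), $D^+(h)\ge1-\gamma$.

*Complexity.* The quantities $N$, $1/\eta$ and $|\mathcal T|$, and the sizes of all tensors, are polynomial. The feasible region of Step 4 lies in a cube of constant side and contains a ball of inverse polynomial radius around $0$. So the ellipsoid method reaches the required accuracy in polynomial time. ∎

**Corollary 3.1.** *Under an unknown log-concave distribution, halfspaces of rate $0<p\le1/2$ are learnable from positive examples alone with risk at most $\varepsilon$, recall at least $1-\gamma$ and precision $1$. The learner succeeds with probability at least $1-\delta$ and runs in time $\operatorname{poly}(n,1/\varepsilon,1/\gamma,1/\delta)$, for one universal polynomial.*

*Proof.* Apply Theorem 3.1 with $k=1$, $\alpha=1$, $\beta=1/2$, and $\min\{\gamma,\varepsilon\}$ in place of $\gamma$. Since $h\subseteq c$, the risk is $p\,(1-D^+(h))\le\varepsilon$. ∎

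Thus the criterion of [10, Definition 3.3] is met with no dependence on $p$, when the examples are drawn from the minority class.

## 4 Case Study: Polytopes and Inessential Faces

### 4.1 Uniform Samples from a Polytope

**Corollary 4.1.** *Fix $\beta\in(0,1/2]$. Let $c\subset\mathbb R^n$ be a full-dimensional polytope given by $k$ inequalities. Suppose that deleting any one inequality multiplies the volume by at least $1/(1-\beta)$, or makes it infinite. From uniform samples of $c$ one can find, with probability at least $1-\delta$ and in time $\operatorname{poly}(n,\log k,1/\gamma,1/\delta)$, a polytope $h\subseteq c$ with $\operatorname{vol}(h)\ge(1-\gamma)\operatorname{vol}(c)$.*

*Proof.* Let $D$ be uniform on a sufficiently large ball. Then $D^+$ is uniform on $c$, and every inequality is $\beta/2$-essential. Apply Theorem 3.1. ∎

The hypothesis holds for every invertible affine image of a product of simplices, since deleting any inequality makes the volume infinite. So one algorithm covers both parallelepipeds [11] and simplices [1], although with a much larger exponent than the specialized algorithms.

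### 4.2 The Degree Must Depend on β for Statistical Queries

A *statistical query of tolerance $1/L$* is a function $F$ with values in $[-1,1]$. It is answered by any number within $1/L$ of $\mathbf E_{D^+}F$. We use the hidden-direction method of Diakonikolas, Kane and Stewart [9]. A related bound for smooth distributions appears in [8]. The additional requirement here is that $D$ be log-concave.

**Theorem 4.1.** *For every integer $m\ge1$ there is $\beta\in(0,1/2)$ with the following property. Suppose that an algorithm accesses only $D^+$, through $q$ statistical queries of tolerance $1/L$. Suppose also that, for every log-concave $D$ on $\mathbb R^n$ and every halfspace of rate $1-\beta$, it achieves recall at least $1/2$ and precision at least $1-\beta/2$ with probability at least $2/3$. Then $qL^2\ge n^{m/2}$ for all large $n$.*

*The same bound holds for conjunctions of two $\beta$-essential halfspaces in $\mathbb R^{n+1}$ of any prescribed rate $0<p\le1/4$.*

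*Proof.* Let $\phi$ be the standard Gaussian density on $\mathbb R$, and let $\mathcal N$ be the standard Gaussian distribution on $\mathbb R^n$. Fix a smooth nonzero function $\chi\ge0$ supported in $[-1,1]$. For $s_1>1$, choose $\psi$ to be $\chi$ times a polynomial of degree at most $m$, such that
$$\int s^l\psi(s)\phi(s)\,ds=\int_{-\infty}^{-s_1}s^l\phi(s)\,ds\qquad(0\le l\le m).$$
The matrix of this linear system is a positive definite Gram matrix that does not depend on $s_1$. Hence $\psi$ exists, and it tends to $0$ uniformly, together with its first two derivatives, as $s_1\to\infty$. Fix $s_1$ so that $|\psi|\le1/2$ and $(\ln(1+\psi))''\le1$. Put $\beta_0=\int_{-\infty}^{-s_1}\phi$ and $\beta=\beta_0/(1+\beta_0)$.

For a unit vector $w$, let $D_w$ have density $(1+\psi(w\cdot x))/(1+\beta_0)$ with respect to $\mathcal N$. This distribution is log-concave, and the halfspace $c_w=\{w\cdot x\ge-s_1\}$ has rate $1-\beta$. The density of $D_w^+$ with respect to $\mathcal N$ is $1+G(w\cdot x)$, where $|G|\le1$. By construction, $G$ is orthogonal in $L^2(\phi)$ to all polynomials of degree at most $m$.

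Let $G_w(x)=G(w\cdot x)$. The Hermite expansion of $G$ gives $|\langle G_w,G_{w'}\rangle|\le|w\cdot w'|^{m+1}$ in $L^2(\mathcal N)$. Take $w,w'$ independent and uniform on the sphere, and bound the operator $\mathbf E_w[G_w\otimes G_w]$ by its Hilbert–Schmidt norm. For every fixed $F$ with $|F|\le1$,

$$\mathbf E_w\langle F,G_w\rangle^2\le\big(\mathbf E_{w,w'}\langle G_w,G_{w'}\rangle^2\big)^{1/2}=O_m\big(n^{-(m+1)/2}\big).\tag{4.1}$$

Suppose that $qL^2<n^{m/2}$. Run the algorithm, answering each query $F$ by $\mathbf E_{\mathcal N}F$. Its queries and its output $h$ are then independent of $w$. By (4.1), Markov's inequality and a union bound, all the answers are valid for $D_w^+$ with probability $1-o(1)$.

Apply (4.1) also to the indicator of $h$, first with $G$ and then with $\mathbf 1_{s<-s_1}-\beta_0$ in place of $G$ and $0$ in place of $m$. With probability $1-o(1)$,
$$D_w^+(h)=\mathcal N(h)+o(1),\qquad\mathcal N(h\setminus c_w)=\beta_0\,\mathcal N(h)+o(1).$$
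If the recall $D_w^+(h)$ is at least $1/2$, then the precision is
$$\frac{D_w^+(h)}{D_w^+(h)+\mathcal N(h\setminus c_w)}=1-\beta+o(1).$$
So the algorithm fails with probability $1-o(1)$.

For the last statement, add an independent Gaussian coordinate $x_0$, and conjoin $c_w$ with a condition $x_0\ge t_0$ of probability $p/(1-\beta)\le1/2$. Both halfspaces are $\beta$-essential. Average each query, and the indicator of $h$, over $x_0$ conditioned on $x_0\ge t_0$. The argument above applies to these bounded functions. Points of $h$ with $x_0<t_0$ can only lower the precision. ∎

## 5 Conclusion

Under an unknown log-concave distribution, a minority halfspace can be learned from its own examples with precision $1$ and high recall, in polynomial time, however rare it is. The same holds for conjunctions of $\beta$-essential halfspaces and for $\alpha$-biased examples, when $\alpha$ and $\beta$ are fixed. For statistical query algorithms, no single polynomial works for all $\beta$.

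We have not computed the degree of our polynomial, and the algorithm is not practical as it stands. It would be valuable to obtain a small degree for one halfspace, and to determine how the degree grows with $1/\beta$. Our linear program also requires every example to be truly positive, and we do not know how to tolerate a constant fraction of false reports.
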